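\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\p}[1]{\mathtt{#1}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\ce}{\mathit{ce}}
\newcommand{\len}{\mathit{len}}
\newcommand{\dep}{\mathit{dep}}
\newcommand{\size}{\mathit{size}}
\newcommand{\eps}{\varepsilon}

\title{On the speed of termination-preserving definite meta-interpreters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-interpreter {\em preserves termination} if it terminates on exactly
those programs and queries that terminate when run directly. We determine how
much faster than the direct run it can be. Throughout, programs and
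meta-interpreters are definite, atoms are selected from left to right, and the
interpreted program is given by $\p{clause}/2$ facts.

Fix a meta-interpreter that never makes a non-terminating query terminate, and
a bound on the length of clause bodies. We prove that if all derivations of
the meta-query have at most $d$ steps, then all derivations of the interpreted
query have at most $2^{2^{2^{O(d)}}}$ steps. We then construct a sound,
complete and termination-preserving meta-interpreter that attains this triple
exponential, on a sequence of finitely failing queries to one ten-clause
program.

For meta-interpreters that consult only clauses reached from the query the
tight bound is a single exponential. For the double extended meta-interpreters
of Serebrenik and De Schreye it is linear.
\end{abstract}

\section{Introduction}
Tracers, debuggers and explanation tools for logic programs are commonly
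written as meta-interpreters. Such a tool should neither introduce a loop nor
hide one. Serebrenik and De Schreye~\cite{SD} call these two requirements
{\em non-violating} and {\em non-improving} termination, and call their
conjunction {\em preserving} termination. They prove preservation for the
``vanilla'' meta-interpreter and, under additional conditions, for its
enrichments known as double extended meta-interpreters.

\begin{example}
\label{ex:vanilla}
The ``vanilla'' meta-interpreter $M_0$ consists of three clauses.
\begin{verbatim}
  solve(true).
  solve((A,B)) :- solve(A), solve(B).
  solve(A) :- clause(A,B), solve(B).
\end{verbatim}
It repeats every step of the interpreted program, at a cost of at most four
steps of its own. \hfill$\Box$
\end{example}

The preservation proofs in~\cite{SD} rest on a simulation of this kind. Calls
of the interpreted program are matched with calls of the meta-program, and a
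well-founded ordering is carried along the matching. The authors doubt that
preservation conditions can be given for meta-interpreters in general. It is
therefore natural to ask how much of the simulation is forced by preservation
alone. Without the non-improving requirement, hardly any of it is.

\begin{example}
\label{ex:lookahead}
Let the only clause for $\p{p}$ be $\p{p}\leftarrow\p{q},\p{stop}$, where
$\p{stop}$ has no clauses. The meta-interpreter $M_3$ of~\cite{SD} checks that
every body atom has a clause before it runs the body. Hence $\p{solve(p)}$
fails after a constant number of steps, however long $\p{q}$ would have run.
It also fails when $\p{q}$ loops, so $M_3$ improves termination. \hfill$\Box$
\end{example}

A non-improving meta-interpreter may skip $\p{q}$ only if $\p{q}$ terminates.
It has little means of finding this out. It cannot take apart an atom with an
unknown predicate, and it cannot test that two atoms differ. One might expect
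that it has no choice but to run $\p{q}$. We show that it can save a triple
exponential, and that it can never save more.

The following table summarises the results. The meta-interpreter is fixed,
definite and non-improving, clause bodies have bounded length, and $d$ is the
length of a longest derivation of the meta-query.
\begin{center}
\begin{tabular}{lll}
\hline
meta-interpreter & longest interpreted derivation & attained by\\
\hline
double extended & $d+1$ & $M_0$\\
goal-directed (Definition~\ref{def:gd}) & $2^{O(d)}$ & $M_g$\\
arbitrary & $2^{2^{2^{O(d)}}}$\rule{0pt}{16pt} & $M_*$\\
\hline
\end{tabular}
\end{center}
Each bound is attained, up to a constant factor in $d$, by a sound, complete
and termination-preserving meta-interpreter on a fixed program. The queries
used for $M_g$ and $M_*$ fail finitely, as in Example~\ref{ex:lookahead}. The
largest gap is also triply exponential when the numbers of nodes of the two
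search trees are compared.

These results mark how far the reuse of termination proofs proposed
in~\cite{SD} extends. A bound for the meta-program yields a bound for the
interpreted program for {\em every} non-improving definite meta-interpreter,
whatever the form of its clauses. On the other hand, the two call sets need not
correspond, and a linear level mapping for the meta-program need not yield one
for the interpreted program.

Sections~\ref{sec:prelim} and~\ref{sec:basic} fix the terminology and
introduce our tools. Section~\ref{sec:gd} proves the first two bounds, and
Section~\ref{sec:general} proves the third. Section~\ref{sec:example}
constructs $M_g$ and $M_*$. Related work is discussed in
Section~\ref{sec:conclusion}, and three technical proofs are given in the
appendices.

\section{Preliminaries}
\label{sec:prelim}
Our terminology is that of~\cite{Apt}. Programs are finite and definite, and
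have no built-ins. An {\em LD-derivation} is an SLD-derivation that always
selects the leftmost atom. It may be unfinished, and its {\em length} is its
number of resolution steps. A query {\em terminates} if its LD-tree is finite.
Most general unifiers are idempotent. For a given derivation, $\theta_i$
denotes the composition of the first $i$ of them. We write $|P|$ for the number
of clauses of $P$, $\num{m}$ for the numeral $\p{s}^m(\p{0})$, and we put
$\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

An {\em instance derivation} of a query $G$ via clauses $c_1,\ldots,c_n$ starts
with an instance of $G$. Its $i$th step takes an instance of $c_i$ whose head is
identical to the leftmost atom, and replaces that atom by the body. We use the
lifting lemma in the following form.

\begin{lemma}
\label{lem:lift}
A query $G$ has an LD-derivation via $c_1,\ldots,c_n$ if and only if it has an
instance derivation via these clauses. In that case there is one such instance
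derivation of which all others are instances. It starts with $G\theta_n$ and
contains only function symbols of $G,c_1,\ldots,c_n$.
\end{lemma}
\begin{proof}
Rename the clauses apart. Their sequence determines which atom occurrence is
selected at each step. Equate each of these atoms with the corresponding head.
The instance derivations are given by the solutions of these equations. The
LD-derivation computes their most general solution, one equation at a time.
\end{proof}

In particular, instances of terminating queries terminate. We also use the
soundness and strong completeness of LD-resolution~\cite{Apt}: an instance of
$G$ is a logical consequence of the program if and only if it is an instance of
a computed answer for $G$.

A {\em level mapping} $|\cdot|$ maps atoms, up to renaming, to natural numbers.
A {\em call} is an atom selected in some LD-derivation of a query under
consideration. As in~\cite{SD}, a program is {\em acceptable} by $|\cdot|$ with
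respect to a set of queries if $|A|>|B_i\theta\sigma|$ whenever
\begin{itemize}
\item $A$ is a call, $H\leftarrow B_1,\ldots,B_j$ is a clause, and
$\theta=\mathrm{mgu}(A,H)$;
\item the predicates of $A$ and $B_i$ are mutually recursive;
\item $\sigma$ is a computed answer substitution for
$(B_1,\ldots,B_{i-1})\theta$.
\end{itemize}
The level mapping is {\em linear} if
$|p(t_1,\ldots,t_j)|=c^p+\sum_i a^p_i\|t_i\|$ and
$\|f(t_1,\ldots,t_j)\|=c^f+\sum_i a^f_i\|t_i\|$, with natural coefficients.
Variables have norm $0$.

\section{Basic definitions}
\label{sec:basic}
We first recall the notions of~\cite{SD}. Then we describe what a
meta-interpreter can observe of a computation.

The interpreted language has infinitely many propositional symbols, and does
not contain $\p{true}$, $\p{clause}$, $\p{solve}$ or the comma. Variables are
not allowed as body atoms. The {\em clause-encoding} $\ce(P)$ contains the fact
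$\p{clause}(H,(B_1,\ldots,B_j))$ for each clause $H\leftarrow B_1,\ldots,B_j$ of
$P$. The comma associates to the right, and the empty body is $\p{true}$.

A {\em meta-interpreter} is any program $M$ that defines $\p{solve}/1$ and does
not define $\p{clause}/2$. Additional arguments of $\p{solve}$ are covered by
adding one clause that supplies their initial values. A {\em pair} $(P,Q)$
consists of an interpreted program and an atomic query. Its {\em meta-tree} is
the LD-tree of $\p{solve}(Q)$ in $M\cup\ce(P)$. The derivations in this tree
are its {\em meta-derivations}.

\begin{definition}
A meta-interpreter has each of the following properties if the stated
condition holds for all pairs $(P,Q)$.
\begin{itemize}
\item {\em Sound}: if $\p{solve}(t)$ is a computed answer for $\p{solve}(Q)$,
then $t$ is a logical consequence of $P$.
\item {\em Complete}: every computed answer for $Q$ is an instance of some $t$
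such that $\p{solve}(t)$ is a computed answer for $\p{solve}(Q)$.
\item {\em Non-violating}: if $Q$ terminates, then the meta-tree is finite.
\item {\em Non-improving}: if the meta-tree is finite, then $Q$ terminates.
\end{itemize}
It {\em preserves termination} if it has the last two properties.
\end{definition}

The meta-interpreter $M_0$ is sound and complete~\cite{LR},
non-violating~\cite{PR}, and non-improving~\cite{SD}.

\begin{definition}
A {\em shape} is a partial function $\tau$ from words over the positive
integers to natural numbers, such that if $\tau(ui)$ is defined, then $\tau(u)$
is defined and $i\le\tau(u)$. The words in its domain are its {\em nodes}. The
shape $\tau/u$ is given by $(\tau/u)(v)=\tau(uv)$. We write
$\sigma\subseteq\tau$ if $\tau$ extends $\sigma$.
\end{definition}

Every LD-derivation of an atom has a shape. Place the atom at the empty word
$\eps$. When the atom at $u$ is resolved with a clause having $j$ body atoms,
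put $\tau(u)=j$ and place these atoms at $u1,\ldots,uj$. Leftmost selection has
two consequences.
\begin{itemize}
\item[(L1)] When the atom at $w$ is selected, the atoms at all left siblings of
prefixes of $w$ have been completely solved.
\item[(L2)] If the derivation is infinite, $u$ is a node, $1\le i\le\tau(u)$,
and $\tau/u1,\ldots,\tau/u(i-1)$ are finite, then $ui$ is a node.
\end{itemize}

For a terminating pair, $\len(P,Q)$ is the greatest length of an LD-derivation
and $\size(P,Q)$ is the number of nodes of the LD-tree. The {\em depth}
$\dep(P,Q)$ is the greatest number of nodes on a branch of the shape of an
LD-derivation. If the bodies of $P$ have at most $k\ge2$ atoms, then
\begin{equation}
\label{eq:measures}
\len(P,Q)\le k^{\dep(P,Q)},\qquad \size(P,Q)\le(|P|+1)^{\len(P,Q)}.
\end{equation}
The length and size of the meta-tree are written $\len_M(P,Q)$ and
$\size_M(P,Q)$.

\begin{definition}
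Fix $M$. A pair is {\em generic} if all its atoms are propositional symbols not
occurring in $M$. A {\em morphism} from a generic pair $\Phi$ to a pair $(P,Q)$
maps the symbols of $\Phi$ to atoms so that the query becomes an instance of
$Q$ and every clause becomes an instance of a clause of $P$. We write
$\Phi\to(P,Q)$ if a morphism exists.
\end{definition}

Morphisms compose. Regard the words as distinct propositional symbols not
occurring in $M$. Then a finite shape $\tau$ gives a generic pair $G(\tau)$,
with query $\eps$ and one clause
\[u\leftarrow u1,\ldots,u\tau(u)\]
for every node $u$. If $\tau$ is the shape of a finite LD-derivation of
$(P,Q)$, then $G(\tau)\to(P,Q)$ by Lemma~\ref{lem:lift}.

The {\em trace} of a finite meta-derivation is the sequence of clauses it uses,
with every fact of $\ce(P)$ replaced by the number of body atoms of the encoded
clause. The next two lemmas show that a trace tests only for the presence of a
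few small pieces. Both are proved in Appendix~\ref{app:traces}.

\begin{lemma}
\label{lem:trace}
Let $\pi$ be a trace of some generic pair. There is a generic pair $\Phi_\pi$
with at most $|\pi|$ clauses such that, for every pair $(P,Q)$, the sequence
$\pi$ is a trace of $(P,Q)$ if and only if $\Phi_\pi\to(P,Q)$. Consequently, if
$\Phi\to(P,Q)$, then every trace of $\Phi$ is a trace of $(P,Q)$.
\end{lemma}

\begin{lemma}
\label{lem:pieces}
Let $\Phi$ be a generic pair with $n$ clauses such that $\Phi\to G(\rho)$ for
some finite shape $\rho$. There are shapes $\sigma_0,\ldots,\sigma_r$, with at
most $n$ nodes in total, such that the following are equivalent for every
finite shape $\tau$:
\begin{itemize}
\item $\Phi\to G(\tau)$;
\item $\sigma_0\subseteq\tau$, and for every $i\ge1$ there is a word $u$ with
$\sigma_i\subseteq\tau/u$.
\end{itemize}
\end{lemma}

We call $\sigma_0,\ldots,\sigma_r$ the {\em pieces} of $\Phi$.

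\section{Double extended and goal-directed meta-interpreters}
\label{sec:gd}
A {\em double extended} meta-interpreter~\cite{SD} is obtained from $M_0$ by
giving $\p{solve}$ additional arguments and inserting additional atoms into the
three bodies. These atoms and their definitions use neither $\p{solve}$ nor
$\p{clause}$. We consider such meta-interpreters with the plain encoding
$\ce(P)$. The following wider class also admits look-ahead, as in
Example~\ref{ex:lookahead}.

\begin{definition}
\label{def:gd}
A meta-interpreter is {\em goal-directed} if, in the meta-tree of every generic
pair, all calls to $\p{clause}$ have a ground first argument.
\end{definition}

For both classes a bound follows by attaching a loop to a part of the
computation that the meta-interpreter has no time to reach.

\begin{theorem}
\label{thm:gd}
Let $M$ be non-improving, let the bodies of $P$ have at most $k\ge2$ atoms, and
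let the meta-tree of $(P,Q)$ be finite. Put $d=\len_M(P,Q)$.
\begin{enumerate}
\item If $M$ is double extended, then $\len(P,Q)\le d+1$.
\item If $M$ is goal-directed, then $\dep(P,Q)\le d+1$ and
$\len(P,Q)\le k^{d+1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a finite LD-derivation of $(P,Q)$, of shape $\tau$, whose next selected
atom is at $w$. Let $\Psi$ be $G(\tau)$ with the clause $w\leftarrow w$ added.
By (L1), $\Psi$ does not terminate, so it has a meta-derivation $\xi$ of length
$d+1$. This derivation must use the encoding of $w\leftarrow w$. Otherwise its
trace would be a trace of $G(\tau)$, and so of $(P,Q)$ by
Lemma~\ref{lem:trace}, contrary to the choice of $d$.

(1) The pair $\Psi$ has a single maximal LD-derivation, which uses all clauses
of $G(\tau)$ before $w\leftarrow w$. A double extended meta-interpreter solves
conjuncts from left to right, and obtains a fact of the encoding only for the
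atom being solved. So $\xi$ uses the encoded clauses in the same order, and
$\tau$ has at most $d$ nodes. Hence only derivations of length at most $d$ can
be extended.

(2) After $i$ steps of $\xi$, all words in the current query have length at
most $i$. Indeed, a clause of $M$ introduces no words. A call to $\p{clause}$
has a ground first argument, so it introduces only children of a word already
present. Thus $|w|\le d$. This bounds the depth, and (\ref{eq:measures}) bounds
the length.
\end{proof}

\section{Arbitrary meta-interpreters}
\label{sec:general}
The preceding argument does not work in general, since the call
$\p{clause(X,X)}$ finds $w\leftarrow w$ in one step. We need a non-terminating
program all of whose small pieces already occur in the given computation. We
obtain it by repeating a segment of a long branch and closing the repetitions
into a long cycle.

\begin{theorem}
\label{thm:main}
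Let $M$ be non-improving, let the bodies of $P$ have at most $k\ge2$ atoms, and
let the meta-tree of $(P,Q)$ be finite. Put $d=\len_M(P,Q)$, $s=\size_M(P,Q)$
and $a=|M|+k+1$. Then
\[\dep(P,Q)\le 2^{\,a(d+1)\min(s,\,a^{d+1})}.\]
Consequently,
\[\dep(P,Q)\le\exp_2(c(d+1)),\quad
\len(P,Q)\le\exp_3(c(d+1)),\quad
\size(P,Q)\le\exp_3(c's^2),\]
where $c$ depends only on $|M|$ and $k$, and $c'$ only on $|M|$, $k$ and $|P|$.
\end{theorem}
\begin{proof}
The consequences follow from the first inequality, (\ref{eq:measures}) and
$d+1\le s$. We prove the first inequality in four steps.

\medskip\noindent{\em Types.}
Let $\Sigma=M\cup\{0,\ldots,k\}$, and let $T\subseteq\Sigma^*$ be the set of
traces of $(P,Q)$. It contains the empty sequence, it is closed under prefixes,
and $|T|\le\min(s,a^{d+1})$. Let $F$ consist of those
$\pi\in T\Sigma\setminus T$ that are traces of a generic pair and satisfy
$\Phi_\pi\to G(\rho)$ for some finite shape $\rho$.

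Let $S$ be the set of all non-empty shapes $\sigma/x$, where $\sigma$ is a piece
of $\Phi_\pi$ for some $\pi\in F$. Every $\pi\in F$ has length at most $d+1$, so
\[|S|\le a\,|T|\,(d+1).\]
The {\em type} of a word $x$ in a shape $\tau$ is the set
$\{\sigma\in S\mid\sigma\subseteq\tau/x\}$. It is empty if $x$ is not a node.
The type of a node $x$ is determined by $\tau(x)$ and the types of
$x1,\ldots,x\tau(x)$. Indeed, $\sigma\in S$ belongs to it if and only if
$\sigma(\eps)=\tau(x)$ and every non-empty $\sigma/i$ belongs to the type of
$xi$.

\medskip\noindent{\em Repeating a segment.}
Suppose that $\dep(P,Q)>2^{|S|}$. Take an LD-derivation whose last step
resolves an atom at a word $w$ with $|w|\ge2^{|S|}$, and let $\tau$ be its
shape. Two prefixes $u$ and $uv$ of $w$, with $v\ne\eps$, have the same type.

For $n\ge1$, let $\tau_n$ agree with $\tau$ on words that do not extend $u$,
and put
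\begin{align*}
\tau_n(uv^{i-1}z)&=\tau(uz) &&\text{if $1\le i\le n$ and $z$ does not extend $v$,}\\
\tau_n(uv^{n}z)&=\tau(uvz) &&\text{for all $z$.}
\end{align*}
The nodes in the first line, and their clauses, form the {\em $i$th copy}.

The type of $uv^n$ in $\tau_n$ is the type of $uv$ in $\tau$. Computing types
upwards through the $n$th copy, we find that $uv^{n-1}$ has the type of $u$ in
$\tau$, which is again the type of $uv$. Continuing to the root, we see that
every node of $\tau_n$ has the type of a node of $\tau$, and that the two roots
have the same type. By Lemma~\ref{lem:pieces},
\begin{equation}
\label{eq:pump}
\pi\in F\ \text{ and }\ \Phi_\pi\to G(\tau_n)
\quad\text{imply}\quad \Phi_\pi\to G(\tau).
\end{equation}

\medskip\noindent{\em Closing a cycle.}
Put $L=d+2$. Delete from $G(\tau_{2L})$ all clauses whose heads extend or equal
$uv^{2L}$. One occurrence of $uv^{2L}$ remains, in a body of copy $2L$. Replace
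it by $uv^L$, and call the resulting generic pair $\Psi$.

By (L1), every body atom to the left of the path from $\eps$ to $uv^{2L}$ has a
refutation in $\Psi$. The derivation of $\eps$ therefore follows this path,
returns to $uv^L$, and continues forever. As $M$ is non-improving, $\Psi$ has a
trace of length $d+1$. This trace is in $\Sigma^*$ but not in $T$. Let $\pi$ be
its shortest prefix outside $T$. Then $\pi\in T\Sigma\setminus T$, and
Lemma~\ref{lem:trace} gives a morphism $f$ from $\Phi_\pi$ to $\Psi$.

\medskip\noindent{\em Opening the cycle.}
The image of $f$ has at most $d+1<L$ clauses. So there is an $e$ with
$L<e\le2L$ such that the image contains no clause of copy $e$. Define
$g(uv^ez)=uv^{e-L}z$ for all $z$, and let $g$ fix all other words.

The map $g$ fixes $\eps$, the clauses whose heads do not extend $u$, and the
clauses of copies $1,\ldots,e-1$. For $e<i\le2L$, it maps each clause of copy
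$i$ of $\Psi$ to the corresponding clause of copy $i-L$ of $G(\tau_{2L})$. This
holds also for the altered clause: its body atom $uv^L$ is fixed by $g$, and is
exactly the atom required in copy $L$. Hence $g\circ f$ is a morphism from
$\Phi_\pi$ to $G(\tau_{2L})$.

It follows that $\pi\in F$. By (\ref{eq:pump}),
$\Phi_\pi\to G(\tau)\to(P,Q)$. Lemma~\ref{lem:trace} now gives $\pi\in T$, a
contradiction. Thus $\dep(P,Q)\le2^{|S|}$.
\end{proof}

Note that the proof uses neither soundness nor completeness, and needs $M$ to
be non-improving only on propositional programs.

\section{Attaining the bounds}
\label{sec:example}
Our meta-interpreters perform a short test and then behave like $M_0$. The test
cannot fail finitely on a query that has a refutation or an infinite
derivation. We first prove that termination is preserved, and then give long
computations on which the test fails quickly.

\subsection{Preserving termination}
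Both meta-interpreters contain a copy of $M_0$, with $\p{solve}$ renamed to
$\p{run}$, and the following clauses.
\begin{verbatim}
  solve(Q) :- test(Q), run(Q).
  test(Q) :- clause(Q,B), guard(B,0).

  guard(A,N) :- clause(A,B), guard(B,s(N)).
  guard(true,N).
  guard((A,B,C),N).
  guard((A,B),N) :- clause(B,_).
  guard((A,B),N) :- alarm(N,A).
\end{verbatim}
The predicate $\p{guard}$ follows the computation for as long as the query is a
single atom, and counts the steps. The count becomes the parameter of
$\p{alarm}$.

\begin{definition}
\label{def:alarm}
An {\em alarm} is a set $W$ of clauses that define $\p{alarm}/2$ by means of
$\p{clause}$ and new auxiliary predicates, such that for all $P$ and $m$:
\begin{enumerate}
\item[(a)] for every term $t$, the LD-derivations of $\p{alarm}(\num m,t)$ in
$W\cup\ce(P)$ have length $O(m+1)$, with a constant depending only on $W$;
\item[(b)] for every infinite LD-derivation of an atom $A$ in $P$, there is an
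$i$ such that $\p{alarm}(\num m,A\theta_i)$ is a logical consequence of
$W\cup\ce(P)$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:guard}
The clauses above, together with any alarm, form a sound and complete
meta-interpreter that preserves termination.
\end{lemma}
\begin{proof}
Soundness is inherited from $M_0$, since every refutation of $\p{solve}(Q)$ ends
with a refutation of an instance of $\p{run}(Q)$.

Suppose that $Q$ terminates. The first clause of $\p{guard}$ performs an LD-step
if its first argument is an atom, and fails otherwise. So it can be applied
only boundedly often. By (a), $\p{test}(Q)$ terminates. Every later call
$\p{run}(Q\sigma)$ terminates, because $Q\sigma$ does. Thus the
meta-interpreter is non-violating.

For the other two properties, let $\xi$ be a refutation or an infinite
LD-derivation of $Q$, with successive resolvents $G_1,G_2,\ldots$ If all $G_j$
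are single atoms, then $\xi$ is infinite and $\p{guard}$ follows it forever.
Otherwise, let $G_{m+1}$ be the first resolvent that is not a single atom. We
claim that $\p{guard}(G_{m+1}\theta_i,\num m)$ is a logical consequence of the
meta-program for some $i\ge m+1$.
\begin{itemize}
\item If $G_{m+1}$ is empty or has at least three atoms, use the second or the
third clause.
\item If $G_{m+1}=(A,B)$ and $B$ is eventually resolved in $\xi$, use the fourth
clause.
\item If $B$ is never resolved, then the rest of $\xi$ is an infinite derivation
of $A$. Use the fifth clause and (b).
\end{itemize}
The first $m+1$ steps of $\xi$ now show that $\p{test}(Q\theta_i)$ is a logical
consequence. Hence $\p{test}(Q)$ has a computed answer $\p{test}(Q\sigma)$ such
that $Q\theta_j$ is an instance of $Q\sigma$ for all $j\ge i$. In particular,
$\p{run}(Q\sigma)$ occurs in the meta-tree.

If $\xi$ is infinite, then $Q\sigma$ has arbitrarily long LD-derivations by
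Lemma~\ref{lem:lift}. As $M_0$ is non-improving, $\p{run}(Q\sigma)$ does not
terminate. If $\xi$ is a refutation, the same lemma gives a computed answer for
$Q\sigma$ at least as general as that of $\xi$, and the completeness of $M_0$
applies.
\end{proof}

Our alarms read numbers that are stored in the shape of a derivation.

\begin{definition}
There are two {\em $0$-registers}. The shape $\{\eps\mapsto0\}$ holds the bit
$0$, and the shape $\{\eps\mapsto1,\,1\mapsto0\}$ holds the bit $1$. A shape
$\tau$ is an {\em $(m+1)$-register} if $\tau(\eps)=2$ and both $\tau/1$ and
$\tau/2$ are $m$-registers. An $m$-register holds bits $x_0,\ldots,x_{2^m-1}$,
from left to right, and its {\em value} is $\sum_i x_i2^i$.
\end{definition}

A deviation from this format can be found along a single path.
\begin{verbatim}
  badreg(0,D) :- clause(D,(_,_)).
  badreg(0,D) :- clause(D,B), clause(B,(_,_)).
  badreg(0,D) :- clause(D,B), clause(B,C), clause(C,_).
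  badreg(s(N),D) :- clause(D,true).
  badreg(s(N),D) :- clause(D,B), clause(B,_).
  badreg(s(N),D) :- clause(D,(_,_,_)).
  badreg(s(N),D) :- clause(D,(D1,_)), badreg(N,D1).
  badreg(s(N),D) :- clause(D,(_,D2)), badreg(N,D2).
\end{verbatim}
Let $W_g$ consist of these clauses and \verb|alarm(N,A) :- badreg(N,A).|

The second alarm expects a tree of {\em blocks}. A block either is resolved
with a fact, or has three children: a register and two further blocks. Register
values must increase from a block to its children. The alarm looks for a
violation anywhere in the program, by calling $\p{clause}$ with a free first
argument. Let $W_*$ consist of the clauses for $\p{badreg}$ and the following
ones.
\begin{verbatim}
  alarm(N,A) :- badblock(N,A).
  alarm(N,A) :- next(D,B), bit(l,N,D,_), badblock(N,B).
  alarm(N,A) :- next(D,B), clause(B,(E,_)), wrong(N,D,E).

  next(D,B) :- clause(_,(D,B,_)).
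  next(D,B) :- clause(_,(D,_,B)).

  badblock(N,A) :- clause(A,B), clause(B,_).
  badblock(N,A) :- clause(A,(_,B)), clause(B,_).
  badblock(N,A) :- clause(A,(_,_,_,_)).
  badblock(N,A) :- clause(A,(D,_)), badreg(N,D).

  bit(_,0,D,0) :- clause(D,true).
  bit(_,0,D,1) :- clause(D,B), clause(B,true).
  bit(l,s(N),D,X) :- clause(D,(D1,_)), bit(l,N,D1,X).
  bit(r,s(N),D,X) :- clause(D,(_,D2)), bit(r,N,D2,X).

  stays(N,D,E) :- bit(l,N,D,X), bit(l,N,E,X).
  drops(N,D,E) :- bit(r,N,D,1), bit(r,N,E,0).

  wrong(N,D,E) :- stays(N,D,E).
  wrong(N,D,E) :- drops(N,D,E).
  wrong(N,D,E) :- lost(N,D,E).

  lost(s(N),D,E) :- clause(D,(D1,_)), clause(E,(E1,_)), lost(N,D1,E1).
  lost(s(N),D,E) :- clause(D,(_,D2)), clause(E,(_,E2)), lost(N,D2,E2).
  lost(s(N),D,E) :- clause(D,(D1,D2)), clause(E,(E1,E2)),
                    drops(N,D1,E1), stays(N,D2,E2).
\end{verbatim}
The three clauses of $\p{wrong}$ detect an unchanged lowest bit, an overflow,
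and a lost carry.

\begin{lemma}
\label{lem:alarms}
Both $W_g$ and $W_*$ are alarms.
\end{lemma}
\begin{proof}
The recursive predicates are $\p{badreg}$, $\p{bit}$ and $\p{lost}$. Each of
their clauses makes at most one recursive call, with a smaller numeral. The
non-recursive clause of $\p{lost}$ leads to four calls of $\p{bit}$. This gives
(a).

For (b), let $\tau$ be the shape of an infinite LD-derivation of $A$. Say that
an atom {\em holds} if it follows from the alarm clauses and the encodings of
$u\leftarrow u1,\ldots,u\tau(u)$, for all nodes $u$. It suffices to show that
$\p{alarm}(\num m,\eps)$ holds. Indeed, a proof of it involves finitely many
nodes, all resolved within the first $i$ steps for some $i$. Replacing each word
by the $\theta_i$-instance of the atom placed there gives a proof of
$\p{alarm}(\num m,A\theta_i)$ from the alarm clauses and $\ce(P)$.

\medskip\noindent{\em Claim 1. If $u$ is a node and $\p{badreg}(\num m,u)$ does
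not hold, then $\tau/u$ is an $m$-register.}

We use induction on $m$. For $m=0$, the first clause gives $\tau(u)\le1$. If
$\tau(u)=1$, then $u1$ is a node by (L2), and the second clause gives
$\tau(u1)\le1$. If $\tau(u1)=1$, then $u11$ is a node, which the third clause
excludes.

For $m>0$, the fourth, fifth and sixth clauses exclude $\tau(u)=0$, $\tau(u)=1$
and $\tau(u)\ge3$, respectively. By (L2), $u1$ is a node. By the seventh clause
and induction, $\tau/u1$ is an $(m-1)$-register, and hence finite. So $u2$ is a
node by (L2), and the last clause shows that $\tau/u2$ is an $(m-1)$-register
as well.

Since $\tau$ is infinite, Claim 1 shows that $\p{badreg}(\num m,\eps)$ holds.
This settles $W_g$.

\medskip\noindent{\em Claim 2. If $\tau/u$ is infinite and
$\p{badblock}(\num m,u)$ does not hold, then $\tau(u)=3$, $\tau/u1$ is an
$m$-register, and $\tau/u2$ or $\tau/u3$ is infinite.}

Here $\tau(u)\ge1$ and $u1$ is a node. The first and third clauses of
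$\p{badblock}$ leave $\tau(u)\in\{2,3\}$. By the fourth clause and Claim 1,
$\tau/u1$ is an $m$-register. So $u2$ is a node, and the second clause excludes
$\tau(u)=2$. The last assertion follows because $\tau/u1$ is finite.

\medskip\noindent{\em Claim 3. If $\tau/u$ and $\tau/v$ are $m$-registers and
$\p{wrong}(\num m,u,v)$ does not hold, then $\tau/v$ has a greater value than
$\tau/u$.}

Let $x_j$ and $y_j$ be the bits of $\tau/u$ and $\tau/v$. As $\p{stays}$ does
not hold, $x_0\ne y_0$. Take the largest $j$ with $x_j\ne y_j$, and suppose
that $x_j=1$ and $y_j=0$. If $j=2^m-1$, then $\p{drops}$ holds. Otherwise
$x_{j+1}=y_{j+1}$. Then $\p{lost}$ holds: descend to the lowest common ancestor
of bits $j$ and $j+1$, and use its third clause there. Both cases are excluded,
so $x_j=0$ and $y_j=1$.

\medskip
Now suppose that $\p{alarm}(\num m,\eps)$ does not hold for $W_*$. Call $u$
{\em good} if it satisfies the assumptions of Claim 2. By the first clause of
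$\p{alarm}$, $\eps$ is good. Let $u$ be good, and choose $v\in\{u2,u3\}$ with
$\tau/v$ infinite. Then $\p{next}(u1,v)$ holds, and so does
$\p{bit}(\p l,\num m,u1,b)$ for some $b$. By the second clause of $\p{alarm}$,
$v$ is good. By the third clause and Claims 2 and 3, $\tau/v1$ has a greater
value than $\tau/u1$. Repeating this gives an infinite increasing sequence of
natural numbers below $2^{2^m}$, a contradiction.
\end{proof}

Let $M_g$ and $M_*$ be the meta-interpreters obtained from $W_g$ and $W_*$. On a
generic pair, $M_g$ calls $\p{clause}$ only on the query and on parts of bodies
it has already retrieved. So $M_g$ is goal-directed.

\subsection{A triply exponential speed-up}
\begin{example}
\label{ex:counter}
Let $P_*$ be the following program, in which $\p{stop}$ has no clauses.
\begin{verbatim}
  start(s(K),N) :- start(K,N).
  start(0,N) :- count(N,X), stop.

  count(N,X).
  count(N,X) :- inc(N,X,Y,1,0), count(N,Y), count(N,Y).

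  inc(s(N),t(X1,X2),t(Y1,Y2),C0,C2) :-
      inc(N,X1,Y1,C0,C1), inc(N,X2,Y2,C1,C2).
  inc(0,0,0,0,0).
  inc(0,0,1,1,0).
  inc(0,1,1,0,0) :- one.
  inc(0,1,0,1,1) :- one.
  one.
\end{verbatim}
A number with $2^m$ bits is stored at the leaves of a complete binary term of
depth $m$, lowest bit first. The atom $\p{inc}(\num m,x,y,c,c')$ states that
adding the carry $c$ to $x$ gives $y$, with outgoing carry $c'$. Because of the
calls to $\p{one}$, the shape of its refutation is the $m$-register with value
$x$.

Let $P_g$ be $P_*$ with the second clause replaced by
\verb|start(0,N) :- inc(N,X,Y,0,0), stop.| Put
$Q_m=\p{start}(\num m,\num m)$. \hfill$\Box$
\end{example}

The next lemma needs care, because $\p{next}$ also inspects clause instances
that are not reachable from the query. It is proved in
Appendix~\ref{app:silent}.

\begin{lemma}
\label{lem:silent}
For every $m$, the query $\p{alarm}(\num m,\p{count}(\num m,X))$ has no
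refutation in $W_*\cup\ce(P_*)$, and
$\p{alarm}(\num m,\p{inc}(\num m,X,Y,0,0))$ has no refutation in
$W_g\cup\ce(P_g)$.
\end{lemma}

\begin{theorem}
\label{thm:example}
The meta-interpreters $M_*$ and $M_g$ are sound and complete, and preserve
termination, on all definite programs. For $m\ge1$ the query $Q_m$ fails
finitely in $P_*$ and in $P_g$, and the following hold.
\begin{enumerate}
\item We have $\len_{M_*}(P_*,Q_m)=O(m)$ and $\size_{M_*}(P_*,Q_m)=2^{O(m)}$,
whereas
\[\dep(P_*,Q_m)\ge\exp_2(m),\quad \len(P_*,Q_m)\ge\exp_3(m),\quad
\size(P_*,Q_m)\ge\exp_4(m-1).\]
\item We have $\len_{M_g}(P_g,Q_m)=O(m)$, whereas $\len(P_g,Q_m)\ge2^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first sentence follows from Lemmas~\ref{lem:guard} and~\ref{lem:alarms}.

In both meta-programs, $\p{solve}(Q_m)$ leads without branching, in $O(m)$
steps, to the call $\p{guard}((A,\p{stop}),\num m)$. Here $A$ is the second
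argument of $\p{alarm}$ in Lemma~\ref{lem:silent}. The second and third clauses
of $\p{guard}$ do not match, and the first and fourth fail at once. The fifth
fails by Lemma~\ref{lem:silent}, and all its derivations have length $O(m)$ by
Definition~\ref{def:alarm}(a). So $\p{run}$ is never called, and all
meta-derivations have length $O(m)$. The meta-programs are fixed, so the
meta-trees have $2^{O(m)}$ nodes. Since the meta-interpreters are
non-improving, $Q_m$ terminates in both programs. It fails because of
$\p{stop}$.

By Lemma~\ref{lem:lift}, the lower bounds can be proved with instance
derivations. Put $V=\exp_2(m)$. For $0\le i<V$, let $x_i$ be the term of depth
$m$ that represents $i$. The atom $\p{inc}(\num m,x_0,x_0,0,0)$ has a refutation
of length $2^{m+1}-1$, which proves (2).

For (1), instantiate $X$ in the second clause of $P_*$ to $x_0$. For $i<V-1$ the
atom $\p{inc}(\num m,x_i,x_{i+1},1,0)$ has a refutation. So
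$\p{count}(\num m,x_i)$ can be reduced to two copies of
$\p{count}(\num m,x_{i+1})$. Do this for all $i<V-1$, and use the fact for
$\p{count}$ at $x_{V-1}$. The resolved $\p{count}$ atoms form a complete binary
tree with $V$ levels. Including the steps for $\p{start}$, we obtain depth at
least $V$ and length at least $2^V$.

Finally, let $r_i$ be the number of clause sequences that refute
$\p{count}(\num m,x_i)$. Then $r_{V-1}\ge1$ and $r_i\ge1+r_{i+1}^2$, so
$r_0\ge\exp_2(V-2)$. Different sequences lead to different nodes of the LD-tree
of $Q_m$. As $V-2\ge\sqrt V=\exp_2(m-1)$, the bound on the size follows.
\end{proof}

Write $d$ and $s$ for the length and size of the meta-tree in (1). There is a
constant $\gamma>0$ such that, for all $m\ge2$, the interpreted computation has
depth at least $\exp_2(\gamma d)$, length at least $\exp_3(\gamma d)$, and size
at least $\exp_3(s^\gamma)$. Thus none of the three consequences in
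Theorem~\ref{thm:main} can lose an exponential.

Example 2 of~\cite{SD} gives a program that has a linear level mapping although
its ``vanilla'' meta-program has none. For $M_*$ the opposite happens.

\begin{corollary}
The meta-program $M_*\cup\ce(P_*)$ is acceptable by a linear level mapping with
respect to $\{\p{solve}(Q_m)\mid m\ge1\}$. The program $P_*$ is not acceptable
by any linear level mapping with respect to $\{Q_m\mid m\ge1\}$.
\end{corollary}
\begin{proof}
The recursive predicates called in the meta-program are $\p{guard}$,
$\p{badreg}$, $\p{bit}$ and $\p{lost}$, and no two of them are mutually
recursive. Put $\|\p s(t)\|=\|\p{start}(t,t')\|=1+\|t\|$, and give all other
terms norm $0$. Let the level of $\p{guard}(A,N)$ be $\|A\|$. Let the level of
the other three predicates be the norm of their numeral argument. Every
recursive call then lowers the level.

In $P_*$, acceptability requires a decrease along the calls
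$\p{count}(\num m,X)$, $\p{count}(\num m,x_1)$, \ldots,
$\p{count}(\num m,x_{V-1})$. So $|\p{count}(\num m,X)|\ge\exp_2(m)-1$. A linear
level mapping gives this atom a level of at most $2^{O(m)}$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For definite meta-interpreters over the clause-encoding, not improving
termination is a quantitative property. With bounded clause bodies, a
derivation of length $n$ in a finite LD-tree forces a meta-derivation of length
$\Omega(\log\log\log n)$. Soundness, completeness and full preservation do not
force more. The computation that $M_*$ skips was designed for it, so we do not
propose $M_*$ as a practical optimiser. Its role is to show that preservation
can hold without anything resembling a simulation.

The closest earlier work is that of Pedreschi and Ruggieri~\cite{PR} and of
Serebrenik and De Schreye~\cite{SD}. The class studied in~\cite{SD} builds on
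the extended meta-interpreters of Martens and De Schreye~\cite{MD}. These
papers treat meta-interpreters that follow the interpreted computation. We know
of no earlier bound for arbitrary non-improving meta-interpreters. Loop
checks~\cite{BAK} also prune search trees, but their purpose is to improve
termination. Fr\"uhwirth~\cite{Fr} obtains super-linear speed-ups by combining
a meta-interpreter with run-time unfolding of suitable recursive rules. His
method uses built-ins, which lie outside our setting.

Several of our tools come from database theory. Generic pairs and morphisms are
a form of the canonical databases and homomorphisms of Chandra and
Merlin~\cite{CM}. Classifying the nodes of a proof tree by the query fragments
that map below them is familiar from work on Datalog containment and on
conjunctive queries over trees~\cite{CV,BMS,BBGS}. So is the use of small
queries to find errors in exponentially large configurations. Those works prove
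doubly exponential complexity bounds for decision problems. In our setting the
queries are not given. They have to be extracted from an arbitrary
meta-interpreter and defeated by a finite looping program. Conversely, they
have to be generated, at all scales, by one meta-interpreter that is correct on
every program.

Lemma~\ref{lem:trace} relies on the meta-interpreter being definite and seeing
the program only through unification. With a ground representation, a
meta-interpreter can recognise a chosen program and answer without running it,
so Theorem~\ref{thm:main} does not apply. We leave open whether a similar bound
holds for the clause-encoding when the meta-interpreter may use negation.

\appendix

\section{Traces test for small pieces}
\label{app:traces}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
For $j\ge0$ let $g_j$ be the fact $\p{clause}(X,(Y_1,\ldots,Y_j))$, with
distinct variables and with second argument $\p{true}$ if $j=0$. The encoding
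of any clause with $j$ body atoms is an instance of $g_j$. Read each number $j$
in $\pi$ as $g_j$. Then every meta-derivation with trace $\pi$, of any pair,
yields an instance derivation of $\p{solve}(R)$ via $\pi$, where $R$ is a
variable. By Lemma~\ref{lem:lift} there is a most general such instance
derivation $\Delta$. Its function symbols are those of $M$, the comma and
$\p{true}$.

Let $r$ be the term that replaces $R$ in $\Delta$. For each step via some
$g_j$, record the expression $x\leftarrow y_1,\ldots,y_j$, where
$x,y_1,\ldots,y_j$ replace $X,Y_1,\ldots,Y_j$. Since $\pi$ is a trace of a
generic pair, each of the terms $r,x,y_i$ has an instance that is a constant not
occurring in $\Delta$. So all these terms are variables. Regard them as
propositional symbols not occurring in $M$. Let $\Phi_\pi$ consist of the
recorded clauses and the query $r$.

Suppose that $\pi$ is a trace of $(P,Q)$. The corresponding instance derivation
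is $\Delta\eta$ for some substitution $\eta$, and $\eta$ restricts to a morphism
from $\Phi_\pi$ to $(P,Q)$. Conversely, a morphism is a substitution $\eta$ for
which $\Delta\eta$ starts with an instance of $\p{solve}(Q)$, and each step via
$g_j$ uses an instance of an encoded clause of $P$ with $j$ body atoms. By
Lemma~\ref{lem:lift}, $\pi$ is then a trace of $(P,Q)$. The last assertion
follows by composing morphisms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
Form a graph on the symbols of $\Phi$, including the query. For each clause
$x\leftarrow y_1,\ldots,y_j$ and each $i$, draw an edge labelled $i$ from $x$ to
$y_i$. Morphisms can be chosen independently on the connected components of the
underlying undirected graph. We construct one piece for each component $K$.

Fix a morphism $f$ from $\Phi$ to $G(\rho)$. An edge labelled $i$ from $x$ to
$y$ gives $f(y)=f(x)i$. The image of $K$ is therefore a connected subgraph of
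the tree of words. It has a topmost element $f(x_0)$, and we write
$f(x)=f(x_0)\alpha(x)$ for $x\in K$. If $K$ contains the query, we take the
query as $x_0$.

For each clause $x\leftarrow y_1,\ldots,y_j$ of $K$, put $\sigma(\alpha(x))=j$.
This is well defined, since $j=\rho(f(x))$. By connectedness, the parent of
every element of $f(K)$ other than $f(x_0)$ is the image of a head in $K$. So
$\sigma$ is a shape, and it has at most as many nodes as $K$ has clauses.

Let $f'$ map the clauses of $K$ to clauses of $G(\tau)$, and put $u=f'(x_0)$.
We claim that $f'(x)=u\alpha(x)$ for all $x\in K$. This is true for $x_0$. For an
edge labelled $i$ from $x$ to $y$, we have $f'(y)=f'(x)i$ and
$\alpha(y)=\alpha(x)i$. So the equation holds at $x$ if and only if it holds at
$y$, and the claim follows. Hence $\sigma\subseteq\tau/u$.

Conversely, if $\sigma\subseteq\tau/u$, then $x\mapsto u\alpha(x)$ maps the
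clauses of $K$ to clauses of $G(\tau)$. For the component of the query, a
morphism must have $u=\eps$, and we call its piece $\sigma_0$. For the other
components $u$ is unrestricted.
\end{proof}

\section{The alarms fail on the counter programs}
\label{app:silent}

\begin{proof}[Proof of Lemma~\ref{lem:silent}]
It suffices to show that no ground instance of the query is true in the least
Herbrand model of the respective program. All terms below are ground, but
otherwise arbitrary. In this model $\p{clause}(H,B)$ is true exactly when
$H\leftarrow B$ is an instance of an interpreted clause. In particular, it is
false if $H$ is $\p{true}$ or a conjunction.

\medskip\noindent
(i) {\em The atom $\p{badreg}(\num m,\p{inc}(\num m,x,y,c,c'))$ is false.}
For $m=0$ the only possible bodies are $\p{true}$ and $\p{one}$, and the only
body for $\p{one}$ is $\p{true}$. So none of the first three clauses applies.
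For $m>0$ every body consists of exactly two atoms of the form
$\p{inc}(\num{m-1},\ldots)$. This excludes the next three clauses, and induction
excludes the last two. The assertion about $W_g$ follows.

\medskip\noindent
(ii) {\em The atom $\p{badblock}(\num m,\p{count}(\num m,x))$ is false.}
Every body for $\p{count}(\num m,x)$ is $\p{true}$ or has exactly three atoms,
the first being $\p{inc}(\num m,\ldots)$. This excludes the first three clauses,
and (i) excludes the fourth.

\medskip\noindent
(iii) Let $x^{\p l}$ and $x^{\p r}$ be the subterms of $x$ reached by taking the
left, respectively right, argument of $\p t$ exactly $m$ times. {\em Suppose
that $\p{bit}(o,\num m,\p{inc}(n,x,y,c,c'),b)$ is true, with
$o\in\{\p l,\p r\}$. Then $n=\num m$, both $x^o$ and $y^o$ exist, and $x^o=b$.
Moreover:}
\begin{itemize}
\item {\em if $o=\p l$ and $y^o=b$, then $c=0$;}
\item {\em if $o=\p r$, $b=1$ and $y^o=0$, then $c'=1$.}
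\end{itemize}
For $m=0$ the body must be $\p{true}$ or $\p{one}$, and the assertions can be
read off the four base clauses of $\p{inc}$. For $m>0$ the recursive clause of
$\p{inc}$ must be used. It passes $c$ to its left atom and $c'$ to its right
atom, so induction applies.

\medskip
Call two atoms $D=\p{inc}(n,x,y,c,c')$ and $E=\p{inc}(n,y,z,e,e')$
{\em consecutive}. Applying (iii) to both of them gives, for every $m$,
\begin{equation}
\label{eq:carry}
\p{stays}(\num m,D,E)\ \text{ implies }\ c=0,\qquad
\p{drops}(\num m,D,E)\ \text{ implies }\ c'=1.
\end{equation}

\noindent
(iv) {\em If $D$ and $E$ are consecutive, then $\p{lost}(\num m,D,E)$ is false.}
For $m=0$ there is no clause. For $m>0$, let $(D_1,D_2)$ and $(E_1,E_2)$ be any
bodies for $D$ and $E$. Then $D_1,E_1$ are consecutive, and so are $D_2,E_2$.
Induction excludes the first two clauses of $\p{lost}$. By (\ref{eq:carry}),
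the third clause requires the outgoing carry of $D_1$ to be $1$ and the
incoming carry of $D_2$ to be $0$. This is impossible, since they are the same
term.

\medskip
It remains to inspect the three clauses for $\p{alarm}$ in $W_*$. The first is
excluded by (ii). The recursive clause for $\p{count}$ is the only clause of
$P_*$ with at least three body atoms. Hence $\p{next}(D,B)$ implies that
$D=\p{inc}(n,x,y,1,0)$ and $B=\p{count}(n,y)$ for some $n$, $x$ and $y$.

In the second clause, the $\p{bit}$ atom forces $n=\num m$ by (iii), and then
the $\p{badblock}$ atom is false by (ii). In the third clause,
$E=\p{inc}(n,y,z,1,0)$ for some $z$, so $D$ and $E$ are consecutive. The incoming
carry of $D$ is $1$ and its outgoing carry is $0$. So (\ref{eq:carry}) excludes
$\p{stays}$ and $\p{drops}$, and (iv) excludes $\p{lost}$. Thus
$\p{wrong}(\num m,D,E)$ is false, which completes the proof.
\end{proof}

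\end{document}
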